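# The Need for Memory Is Undecidable in Simple Priced Timed Games with Negative Weights and Urgent Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple priced timed games are two-player zero-sum games with one clock, no resets, and no guard other than a deadline of one time unit. With negative weights and urgent locations, their value functions are piecewise affine and computable, but the minimising player may need memory. We ask what this player can achieve, from a given configuration, with a deterministic strategy that has $m$ memory states. For every $m\ge1$, it is undecidable whether $m$ states suffice to approach the value, even in games with a single cycle where $m+1$ states suffice to attain it. The set of clock values from which $m$ states suffice can be any effectively closed subset of $[0,1/3]$, and the best price with $m$ states can be transcendental. The existence of an optimal $m$-state strategy is $\Sigma^1_1$-hard. The existence of an optimal memoryless strategy described by finitely many intervals is $\Sigma^0_1$-complete. The cycle in these games consists of urgent locations. If instead every cycle contains a location where the minimising player may wait, the $m$-state value functions are piecewise affine and computable.

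## 1. Introduction

In controller synthesis, a system and its environment are modelled as the two players of a game, and a strategy of the first player is a controller. The memory of the strategy has to be built into the device. One therefore wants to know the best performance of a controller with a prescribed amount of memory, and in particular with none.

We study this question for *priced timed games* (PTGs). Two players, Min and Max, move a token through a timed automaton. The owner of the current location chooses a delay and a transition, and both have a cost. Min wants to reach a target as cheaply as possible, and Max opposes this. In a *simple* priced timed game (SPTG), there is one clock, which is never reset and may not exceed 1. Some locations may be *urgent*, meaning that no time can be spent in them. Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege [BGH+22] solved SPTGs with arbitrary integer weights. When the values are finite, Max has an optimal memoryless strategy. Min has an optimal strategy that switches once between two memoryless strategies, and in general Min cannot do without memory.

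The following example shows what changes when Min has no memory. Take two urgent locations $a$ and $b$ of Min and a target $\ell_f$, with transitions

$$a\xrightarrow{-1}b,\qquad b\xrightarrow{-1}a,\qquad a\xrightarrow{\;1\;}\ell_f,\qquad b\xrightarrow{\;1\;}\ell_f .$$

Fix a clock value. A memoryless strategy obtains price 0 from $a$ by moving to $b$ and leaving from there, but it then pays 1 from $b$. It can also do the reverse. It cannot do both, since it would then cycle forever. Thus a memoryless strategy must favour one of the two locations at each instant, which amounts to colouring the time interval. We show that an acyclic game placed in front of such a cycle lets Max check that the colouring describes the computation of a machine.

### Related work

PTGs were studied in [ABM04, BCFL04]. Deciding whether Min can meet a cost threshold is impossible with several clocks [BBR05, BBM06], and the value problem is undecidable already with two [GOVW25]. Values of time-bounded games can be approximated [VO26].

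With one clock, values are computable for non-negative weights [BLMR06, HIM13], and SPTGs then have optimal memoryless strategies [HIM13]. The value problem is PSPACE-hard [FIS20]. For arbitrary weights, computability was proved for SPTGs and some extensions in [BGH+22], and for all one-clock games in [MPR22].

Min needs memory already in untimed games with negative weights [BGHM17]. There, strategies with $m$ states can simply be enumerated. Randomisation can replace memory in untimed games and in divergent timed games [MPR21]. To our knowledge, the best price of a *deterministic* strategy with a given amount of memory has not been studied for SPTGs with negative weights.

We use several known ideas. Encoding a counter $c$ as an inverse power such as $2^{-c}$, and letting the opponent challenge the encoding, comes from [BBR05, BBM06]. Shrinking the steps of a computation to fit into bounded time appears in [BDG+11]. The simulation of machines by affine maps is classical [KCG94]. Our cycle is adapted from the example of [BGHM17, BGH+22] in which Min needs memory.

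### Contributions

We show that bounding the memory of Min makes SPTGs undecidable. It also destroys the finiteness of the number of cutpoints and the rationality of the values. The results are stated in Section 2.

The main ingredient, in Section 3, is a cycle that forces a strategy with $m$ states to commit to one colour per instant. Section 4 encodes computations as colourings, in a way that tolerates small errors. Section 5 derives the negative results. They all use urgent locations of Min, which belong to the model of [BGH+22, MPR22] but not to that of [BLMR06]. Section 6 shows that the results on values require them.

## 2. Simple priced timed games

### 2.1. Notations and definitions

An SPTG is a finite directed graph whose vertices, called *locations*, are partitioned into locations of Min, locations of Max and final locations. Final locations have no outgoing transition. Each transition has an integer *weight*. Each non-final location has an integer *rate* and may be declared *urgent*. Each final location has an affine *final cost* function with rational coefficients.

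A *configuration* is a pair $(\ell,\nu)$ of a location and a clock value $\nu\in[0,1]$. In a *move*, the owner of $\ell$ chooses a transition $(\ell,\ell')$ and a delay $t\in[0,1-\nu]$, with $t=0$ if $\ell$ is urgent. The move leads to $(\ell',\nu+t)$. It costs the weight of the transition plus $t$ times the rate of $\ell$.

The *price* of a play that reaches a final location is the sum of its costs plus the final cost at the last clock value. Every other maximal play has price $+\infty$. Strategies are deterministic. For a strategy $\sigma$ of Min, $\mathsf{Price}(\ell,\nu;\sigma)$ is the supremum of the prices of the maximal plays from $(\ell,\nu)$ that conform with $\sigma$. The *value* $\mathsf{Val}(\ell,\nu)$ is the infimum of this quantity over $\sigma$. A strategy attaining it is *optimal from* $(\ell,\nu)$.

A *strategy with $m$ states* is given by a set $Q$ of size $m$, an initial state, and two functions:

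- a choice function, which maps a state and a configuration of Min to a move;
- an update function, applied after each move of either player, which maps a state, a configuration and the move played to a new state.

These functions are arbitrary. We write $\sigma[q]$ for $\sigma$ started in state $q$. We write $\mathsf{Val}^m(\ell,\nu)$ for the infimum of $\mathsf{Price}(\ell,\nu;\sigma)$ over strategies with $m$ states. Strategies with one state are *memoryless*.

Following [BGH+22], a memoryless strategy is *finite positional* (an *FP-strategy*) if each location of Min has rationals $0=\nu_0<\dots<\nu_j=1$ with the following property. On each singleton $\{\nu_i\}$ and each interval $(\nu_i,\nu_{i+1})$, the strategy uses a single transition, taken either always immediately or always when the clock reaches $\nu_{i+1}$. The *intervals* of the strategy are the cells of the common refinement of these partitions.

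We use the following known result. In a general one-clock PTG, a transition may carry an interval, its *guard*, in which the clock must lie when the transition is taken.

**Fact 2.1** ([BGH+22, Section 6], [MPR22, Theorem 2.10]). *Consider a PTG with one bounded clock, rational guards, urgent locations, and final costs that are rational affine functions or $+\infty$. Each of its value functions has finitely many pieces with rational endpoints, on each of which it is infinite or affine with rational coefficients. These functions can be computed.*

A *two-counter machine* has finitely many states and transitions. A transition specifies, for each counter, whether it must be zero or positive. It then adds $-1$, $0$ or $1$ to the counter, where $-1$ is allowed only in the positive case. Computations start in an initial state with both counters zero. The machine is *deterministic* if each state has exactly one transition for each outcome of the two tests. Some transitions are *marked*.

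Two-counter machines simulate Turing machines, and whether a deterministic one ever takes a marked transition is $\Sigma^0_1$-complete [Min67]. Whether a nondeterministic one has a computation with infinitely many marked transitions is $\Sigma^1_1$-hard [AH94].

### 2.2. Main results

Our negative results hold for games that are trivial when memory is unrestricted. We call an SPTG with a distinguished location $\ell_0$ *$m$-tame* if:

- its graph has exactly one simple cycle, and all locations on it are urgent;
- its final costs are zero and all its values are finite;
- for every $\nu$, we have $\mathsf{Val}(\ell_0,\nu)=0$, and some strategy with $m+1$ states is optimal from $(\ell_0,\nu)$.

A set of reals is *effectively closed* if its complement is the union of a computably enumerable family of open intervals with rational endpoints.

**Theorem 2.2.** *Given $m\ge1$ and an effectively closed set $E\subseteq[0,1/3]$, one can construct an $m$-tame SPTG, with rates in $[-64,64]$, such that*
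$$\{\nu\in[0,1]\mid \mathsf{Val}^m(\ell_0,\nu)=\mathsf{Val}(\ell_0,\nu)\}=E .$$

Taking for $E$ a Cantor set shows that $\mathsf{Val}^m(\ell_0,\cdot)$ need not consist of finitely many affine pieces. Taking $E=\{0\}\cup\{\frac1{n+3}\mid\text{the $n$th Turing machine does not halt}\}$ gives the following.

**Corollary 2.3.** *For every $m\ge1$, there is a fixed $m$-tame SPTG for which it is $\Pi^0_1$-complete to decide, given a rational $\nu$, whether $\mathsf{Val}^m(\ell_0,\nu)=\mathsf{Val}(\ell_0,\nu)$.*

We can also prescribe the loss caused by the memory bound, digit by digit.

**Theorem 2.4.** *Let $m\ge1$ and let $\mathcal M$ be a deterministic two-counter machine. Let $b_n=1$ if the $n$th transition of its computation is marked, and $b_n=0$ otherwise. One can construct an $m$-tame SPTG such that*
$$\mathsf{Val}^m(\ell_0,0)=\sum_{n\ge1}b_n10^{-n}.$$
*For $m=1$, this number is also the infimum of the prices of FP-strategies. For a suitable $\mathcal M$, it is transcendental.*

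The next theorem concerns attaining the value.

**Theorem 2.5.**

1. *Whether Min has an FP-strategy that is optimal from $(\ell_0,0)$ in a given SPTG is $\Sigma^0_1$-complete. Hardness holds for $1$-tame games. When such a strategy exists, the number of intervals it needs is not bounded by any computable function of the game.*
2. *For every $m\ge1$, whether Min has a strategy with $m$ states that is optimal from $(\ell_0,0)$ is $\Sigma^1_1$-hard, even for $m$-tame games.*

Finally, the picture for values changes when Min may wait somewhere on each cycle.

**Theorem 2.6.** *Let $m\ge1$, and consider an SPTG in which every cycle visits a non-urgent location of Min. Then each function $\mathsf{Val}^m(\ell,\cdot)$ has finitely many pieces with rational endpoints, on each of which it is infinite or affine with rational coefficients. These functions can be computed from the game and $m$.*

**Proof strategy.** We first relate strategies with $m$ states and price at most $\varepsilon$ to colourings of $[0,1]$ that satisfy given linear rules up to $\varepsilon$ (Proposition 3.3). We then write rules whose solutions are the runs of a machine with three real registers, and whose approximate solutions yield approximate runs (Lemmas 4.1 and 4.2). Two registers hold the counters. The third receives the initial clock value as input. Theorems 2.2, 2.4 and 2.5 follow by choosing the machine. The proof of Theorem 2.6 is independent.

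## 3. SPTGs with a single cycle

In the games we construct, $\ell_f$ is the only final location, and its final cost is zero. Weights and rates that are not mentioned are zero.

### 3.1. The dial

Fix integers $m\ge1$, $k\ge2$ and $H\ge1$, and let $\Gamma=\mathbb Z/k\mathbb Z$ be a set of *colours*. For each $\gamma\in\Gamma$, the *dial* has an urgent location $\mathsf d_\gamma$ of Min and an urgent location $\mathsf e_\gamma$ of Max. Its transitions are
$$\mathsf d_\gamma\xrightarrow{\;0\;}\mathsf e_\gamma,\qquad \mathsf e_\gamma\xrightarrow{-2H}\mathsf d_{\gamma+1},\qquad \mathsf d_\gamma\xrightarrow{(2km-3)H}\ell_f,\qquad \mathsf e_\gamma\xrightarrow{-H}\ell_f .$$

Consider a play from $\mathsf d_\gamma$. If Max ends it, its price is at most $-H$, with equality when Max leaves at the first opportunity. If Min ends it on its $j$th turn, its price is $(2(km-j)-1)H$. This is at most $-H$ when $j\ge km$, and at least $H$ when $j<km$. It follows that all locations of the dial have value $-H$.

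Given a strategy $\sigma$ with $m$ states, call a colour $\gamma$ *good at $\nu$* if $\mathsf{Price}(\mathsf d_\gamma,\nu;\sigma[q])<H$ for some state $q$.

**Lemma 3.1.** *At most one colour is good at each clock value.*

*Proof.* Suppose $\mathsf{Price}(\mathsf d_\gamma,\nu;\sigma[q])<H$, and consider the play in which Max never leaves the dial. Min must end this play, on its $j$th turn for some $j\ge km$.

Record the colour and the memory state at each turn of Min. Since the clock does not change, each recorded pair determines the rest of the play. A repeated pair would therefore make the play infinite. Hence $j=km$, and every pair of $\Gamma\times Q$ occurs exactly once.

Starting from any pair other than $(\gamma,q)$ produces a proper suffix of this play. Min has fewer than $km$ turns in that suffix, so its price is at least $H$. ∎

Conversely, $m$ states suffice to make any chosen colour $\gamma$ good. Min counts its visits to $\mathsf d_{\gamma-1}$ and leaves at the $m$th one. From $\mathsf d_\gamma$ this is turn number $km$, so the price is at most $-H$. We call this *setting the dial to $\gamma$*. With $m+1$ states, Min can leave at the $(m+1)$th visit to $\mathsf d_0$, which secures $-H$ from every $\mathsf d_\gamma$.

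### 3.2. Colourings and rules

It is convenient to work with the *remaining time* $u$, that is, one minus the clock value. Let $\Gamma$ contain two special colours, *blank* and $\triangleright$. A *colouring* is any map $\chi\colon[0,1]\to\Gamma$.

A *rule at* $\gamma\in\Gamma$ is an expression
$$a_1B_1+\dots+a_hB_h\le a_0u+b\qquad\text{or}\qquad a_1B_1+\dots+a_hB_h\ge a_0u+b ,$$
called an *upper* and a *lower* rule respectively. Here $h\ge0$, the $B_i$ are sets of non-blank colours, all coefficients are rational, and $a_1,\dots,a_h>0$. We write $=$ for the pair of both rules.

A *chain from $u_0$* for such a rule is a sequence $u_0\ge u_1\ge\dots\ge u_h$ with $\chi(u_i)\in B_i$ for $i\ge1$. Its *excess* is
$$a_1u_1+\dots+a_hu_h-a_0u_0-b .$$

**Definition 3.2.** Let $S$ be a finite set of rules, $\nu\in[0,1]$ and $\varepsilon\ge0$. A colouring $\chi$ is a *$(\nu,\varepsilon)$-model* of $S$ if $\chi(1-\nu)=\triangleright$ and, for every $u_0\le1-\nu$:

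- for each upper rule at $\chi(u_0)$, every chain from $u_0$ has excess at most $\varepsilon$;
- for each lower rule at $\chi(u_0)$, some chain from $u_0$ has excess at least $-\varepsilon$.

Let $M\cdot S$ be obtained by multiplying all coefficients by $M>0$. Its $(\nu,\varepsilon)$-models are the $(\nu,\varepsilon/M)$-models of $S$.

A colouring is *sparse* if its non-blank points form a finite or infinite decreasing sequence. It is *finite* if these points are rational and finitely many. In a sparse colouring, the *greedy* chain takes for $u_i$ the largest point at most $u_{i-1}$ with colour in $B_i$. If some chain from $u_0$ exists, then by induction the greedy chain exists and dominates it componentwise. The greedy chain therefore has the largest excess.

**Proposition 3.3.** *Given $m\ge1$ and a finite set $S$ of rules with integer coefficients, one can construct an $m$-tame SPTG $\mathcal G(S,m)$ such that, for all $\nu\in[0,1]$ and $0\le\varepsilon<1$:*

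1. *If a strategy $\sigma$ with $m$ states has price at most $\varepsilon$ from $(\ell_0,\nu)$, then $S$ has a $(\nu,\varepsilon)$-model $\chi$. If $m=1$ and $\sigma$ is an FP-strategy, then $\nu'\mapsto\chi(1-\nu')$ is constant on each interval of $\sigma$.*
2. *If $S$ has a sparse $(\nu,\varepsilon)$-model, then some strategy with $m$ states has price at most $\varepsilon$ from $(\ell_0,\nu)$. If $m=1$ and the model is finite, this is achieved by an FP-strategy.*

*The non-zero rates of the game have the form $\pm(a_1+\dots+a_i-a_0)$, for a rule of $S$ and $0\le i\le h$.*

*Proof.* **Construction.** The game contains the dial, where $H$ is one more than the largest absolute value of the rates defined below. For each set $B\subseteq\Gamma$ that we need, there is an urgent location $\mathsf{test}_B$ of Min. It has a transition to $\mathsf d_\gamma$ for each $\gamma\in B$, and a transition of weight $H$ to $\ell_f$.

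The location $\ell_0$ is urgent and belongs to Max. It has transitions to $\ell_f$, to $\mathsf{test}_{\{\triangleright\}}$, and to a non-urgent location $\ell_1$ of Max with rate 0.

Each rule, at a colour $\gamma$, has its own path
$$\ell_1\to\mathsf g_0\to\mathsf w_0\to\mathsf g_1\to\mathsf w_1\to\dots\to\mathsf g_h\to\mathsf w_h\to\ell_f .$$
The *gates* $\mathsf g_i$ are urgent and have one additional transition, to a test. The locations $\mathsf w_i$ are not urgent. With $\rho_i=a_1+\dots+a_i-a_0$, the remaining data are as follows.

| | upper rule | lower rule |
|---|---|---|
| owner and test of $\mathsf g_0$ | Min, $\mathsf{test}_{\Gamma\setminus\{\gamma\}}$ | Min, $\mathsf{test}_{\Gamma\setminus\{\gamma\}}$ |
| owner and test of $\mathsf g_i$, $i\ge1$ | Min, $\mathsf{test}_{\Gamma\setminus B_i}$ | Max, $\mathsf{test}_{B_i}$ |
| owner of $\mathsf w_i$, $i<h$ | Max | Min |
| rate of $\mathsf w_i$ | $\rho_i$ | $-\rho_i$ |
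| weight of $\mathsf w_h\to\ell_f$ | $-b$ | $b$ |

The location $\mathsf w_h$ belongs to Max if its rate is non-negative, and to Min otherwise. Its owner thus does best by waiting until the clock is 1.

Suppose a play crosses the gates at remaining times $u_0,\dots,u_h$ and then waits until the clock is 1. Summation by parts gives
$$\sum_{i<h}\rho_i(u_i-u_{i+1})+\rho_hu_h-b=\sum_{i=1}^h a_iu_i-a_0u_0-b. \tag{3.1}$$
So the price of the play is the excess for an upper rule, and its opposite for a lower rule. Moreover, the cost accumulated before reaching a test lies in $[-(H-1),H-1]$, since it comes only from delays.

**Tameness.** The dial is the only cycle, its values are finite, and there are no deadlocks. Hence all values are finite. From $\ell_0$, Max secures 0 by moving to $\ell_f$. With $m+1$ states, Min secures 0 by always moving from $\mathsf g_0$ to its test, entering the dial from every test it reaches, and obtaining $-H$ there.

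**Proof of (1).** Let $\chi(u)$ be the colour that is good at clock value $1-u$, or blank if there is none. This is well defined by Lemma 3.1. For $m=1$ it depends only on the choices of $\sigma$ in the dial at that clock value, which gives the claim on FP-strategies. We have:

> $(*)$ If a play from $(\ell_0,\nu)$ conforming with $\sigma$ reaches $\mathsf{test}_B$ at remaining time $u$, then $\chi(u)\in B$.

Indeed, otherwise no colour of $B$ is good at that instant. The price of $\sigma$ from the test is then at least $H$, whatever its current state. Its price from $(\ell_0,\nu)$ is thus at least $1>\varepsilon$.

Applying $(*)$ to $\mathsf{test}_{\{\triangleright\}}$ gives $\chi(1-\nu)=\triangleright$. Now take $u_0\le1-\nu$ and a rule at $\chi(u_0)$. Max can enter its gate $\mathsf g_0$ at remaining time $u_0$. By $(*)$, Min continues to $\mathsf w_0$.

For an upper rule, Max can follow any given chain, and by $(*)$ Min leaves the path at no gate. By (3.1), the excess of the chain is at most $\varepsilon$.

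For a lower rule, let Max stay on the path, and let $u_1,\dots,u_h$ be the remaining times at which $\sigma$ enters the gates. Max could have moved to each $\mathsf{test}_{B_i}$, so these times form a chain by $(*)$. By (3.1), its excess is at least $-\varepsilon$.

**Proof of (2).** Let $\chi$ be a sparse $(\nu,\varepsilon)$-model. At remaining time $u$, Min plays as follows.

- In one of its gates, it moves to the attached location $\mathsf{test}_B$ exactly when $\chi(u)\in B$.
- In $\mathsf{test}_B$, it moves to $\mathsf d_{\chi(u)}$ if $\chi(u)\in B$, and to $\ell_f$ otherwise.
- It sets the dial to $\chi(u)$.
- In $\mathsf w_i$ with $i<h$, it waits for the largest $u'\le u$ with colour in $B_{i+1}$. If there is none, or if $i=h$, it waits until the clock is 1.

Only the dial uses memory, so this strategy has $m$ states. If $m=1$ and $\chi$ is finite, it is an FP-strategy: the partition for $\mathsf w_i$ with $i<h$ is given by the points with colour in $B_{i+1}$.

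On the path of a lower rule, Min passes $\mathsf g_0$ only when the rule applies, and it then follows the greedy chain. Consequently, every location $\mathsf{test}_B$ that is reached satisfies $\chi(u)\in B$, and plays through a test have negative price. The play going directly to $\ell_f$ has price 0. Every other play follows a chain, which is greedy in the case of a lower rule. Its price is at most $\varepsilon$ by (3.1). ∎

## 4. From colourings to computations

### 4.1. Affine machines

An *affine machine* $\mathcal A$ has a finite set of *instructions*, some *initial* and some *halting*. Each instruction $\tau$ has a set $\mathrm{succ}(\tau)$ of successors, possibly empty. For each register $i\in\{1,2,3\}$, it also has:

- a non-empty closed interval $J_{\tau,i}\subseteq[0,1]$ with rational endpoints;
- a map $f_{\tau,i}(z)=\kappa z+\mu$, with $\kappa>0$ and $\mu$ rational, that sends $J_{\tau,i}$ into $[0,1]$.

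Let $K\ge1$ be an upper bound on all slopes $\kappa$.

For $\eta\ge0$, an *$\eta$-run on input $\nu$* is a finite or infinite sequence $(\tau_n,z_n)_{n\ge1}$ of instructions and vectors $z_n\in\mathbb R^3$ such that:

- $\tau_1$ is initial and $|z_{1,3}-\nu|\le\eta$;
- each $z_{n,i}$ is at distance at most $2^n\eta$ from $J_{\tau_n,i}$;
- if $n$ is not the last index, then $\tau_n$ is not halting, $\tau_{n+1}\in\mathrm{succ}(\tau_n)$, and $|z_{n+1,i}-f_{\tau_n,i}(z_{n,i})|\le2^n\eta$ for all $i$.

A *run* is a $0$-run. It is *complete* if it is infinite or ends with a halting instruction.

### 4.2. The rules of a machine

We write step $n$ of a run in the interval $(2^{-n-1},2^{-n}]$. Put
$$s_n=(-1)^n,\qquad P_s(z)=\frac{6+sz}{8}\quad(s=\pm1).$$
The instruction is written at $2^{-n}$. Register $i$ is marked at $2^{-n}P_{s_n}(z_{n,i})$, which lies in $[\frac58 2^{-n},\frac78 2^{-n}]$. The alternation of signs turns an update into a relation with positive coefficients, as rules require. Indeed, if $f(z)=\kappa z+\mu$, then for every real $z$,
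$$\kappa P_s(z)+P_{-s}(f(z))=\frac{6\kappa+6-s\mu}{8}. \tag{4.1}$$

Besides blank and $\triangleright$, we use a *stop* colour $\bot$, *frame* colours $(\tau,s)$, and *data* colours $(D,s)$ with $\emptyset\ne D\subseteq\{1,2,3\}$. Let $F_s$ be the set of frame colours of sign $s$. Let $X_{i,s}$ be the set of data colours $(D,s)$ with $i\in D$. Let $I$ be the set of colours $(\tau,-1)$ with $\tau$ initial.

The set $S(\mathcal A)$ consists of the following rules.

- **(Start)** At $\triangleright$:
$$F_{-1}\le\tfrac12,\qquad I\ge\tfrac12,\qquad X_{3,-1}=\tfrac1{16}u+\tfrac5{16}.$$
- **(Guard)** At $(\tau,s)$, for each $i$, where $[\alpha,\beta]=P_s(J_{\tau,i})$:
$$X_{i,s}\ge\alpha u,\qquad X_{i,s}\le\beta u .$$
- **(Next)** At $(\tau,s)$ with $\tau$ not halting, where $B=(\mathrm{succ}(\tau)\times\{-s\})\cup\{\bot\}$:
$$F_{-s}\le\tfrac12u,\qquad B\ge\tfrac12u .$$
- **(Update)** At $(\tau,s)$ with $\tau$ not halting, for each $i$, where $f_{\tau,i}(z)=\kappa z+\mu$:
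$$\kappa X_{i,s}+2X_{i,-s}=\frac{6\kappa+6-s\mu}{8}\,u .$$
- **(Stop)** At $\bot$: the lower rule $0\ge u$, with $h=0$.

In a $(\nu,\varepsilon)$-model, the last rule says that every point $u\le1-\nu$ of colour $\bot$ satisfies $u\le\varepsilon$.

**Lemma 4.1.** *Let $\nu<1/2$. A complete run on input $\nu$ yields a sparse $(\nu,0)$-model of $S(\mathcal A)$ whose frame points are the points $2^{-n}$, coloured $(\tau_n,s_n)$. A run of finite length $N\ge2$ yields a sparse $(\nu,2^{-N})$-model. In both cases, the model is finite if the run is finite with rational entries.*

*Proof.* Colour $1-\nu$ with $\triangleright$. For each index $n$ of the run, colour $2^{-n}$ with $(\tau_n,s_n)$. Colour each point $x_{n,i}=2^{-n}P_{s_n}(z_{n,i})$ with $(D,s_n)$, where $D$ is the set of registers marked at that point. Leave the rest blank.

It suffices to check greedy chains. For (Start), they consist of $1/2$, or of $x_{1,3}=(6-\nu)/16$, and have excess 0. From $2^{-n}$, the greedy chain for (Guard) is $x_{n,i}$, which satisfies both inequalities. For (Next) it is $2^{-n-1}$, with excess 0. For (Update) it is $(x_{n,i},x_{n+1,i})$, with excess 0 by (4.1).

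For a run of length $N$, colour $2^{-N}$ with $\bot$ instead. Then (Stop) holds with error $2^{-N}$, and all other rules hold with error 0. ∎

We now prove a converse for arbitrary colourings, which need not be sparse or even measurable.

**Lemma 4.2.** *Let $\chi$ be a $(\nu,\varepsilon)$-model of $S(\mathcal A)$, let $\eta=128K\varepsilon$, and let $N\ge1$ satisfy $2^N\eta\le1$. Then there is an $\eta$-run on input $\nu$ that has length $N$, or is shorter and ends with a halting instruction. If $\varepsilon=0$, it satisfies $\chi(2^{-n})=(\tau_n,s_n)$.*

*Proof.* Note that $\varepsilon\le2^{-N}/128$.

**Frames.** We find points $r_n$ with $\chi(r_n)=(\tau_n,s_n)$ and
$$|r_n-2^{-n}|\le2\varepsilon. \tag{4.2}$$
The first two rules of (Start) provide $r_1$, with $\tau_1$ initial. Suppose that $n<N$ and that $\tau_n$ is not halting. The lower rule of (Next) gives a point
$$r_{n+1}\ge r_n/2-\varepsilon\ge2^{-n-1}-2\varepsilon\ge\tfrac{63}{64}\,2^{-n-1}>\varepsilon. \tag{4.3}$$
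By (Stop), its colour is not $\bot$. So it is $(\tau_{n+1},s_{n+1})$ for some $\tau_{n+1}\in\mathrm{succ}(\tau_n)$. The upper rule of (Next) then gives $r_{n+1}\le r_n/2+\varepsilon$, which proves (4.2) for $n+1$.

**Guards.** Fix a register $i$, and drop it from the notation. Define $x_n$ and $z_n$ by
$$x_n=\sup\{u\le r_n\mid\chi(u)\in X_{s_n}\}=2^{-n}P_{s_n}(z_n).$$
By (Guard), this set is non-empty, and $x_n$ is within $\varepsilon$ of $r_nP_{s_n}(J_{\tau_n})$. By (4.2), it is within $3\varepsilon$ of $2^{-n}P_{s_n}(J_{\tau_n})$. Hence
$$\operatorname{dist}(z_n,J_{\tau_n})\le24\cdot2^n\varepsilon\le2^n\eta. \tag{4.4}$$

**Input.** By (Start), the points $u\le1-\nu$ with colour in $X_{3,-1}$ have a supremum within $\varepsilon$ of $(6-\nu)/16$. This supremum is below $r_1$, so it is the number $x_1$ of the third register. Thus $|z_{1,3}-\nu|\le16\varepsilon\le\eta$.

**Updates.** Suppose $n$ is not the last index. Write $s=s_n$ and $f(z)=f_{\tau_n}(z)=\kappa z+\mu$. Consider the chains $(u_1,u_2)$ from $r_n$ for (Update). There is at least one, by the lower rule.

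The supremum of their first components is $x_n$, since $u_1$ may be replaced by any larger point at most $r_n$ with colour in $X_s$. Let $y$ be the supremum of their second components. The componentwise maximum of two chains is a chain, so the supremum of $\kappa u_1+2u_2$ is $\kappa x_n+2y$. Therefore
$$|\kappa x_n+2y-a_0r_n|\le\varepsilon,$$
where $a_0$ is the constant in (4.1).

Evaluating (4.1) at a point of $J_{\tau_n}$ shows that $0<a_0\le K+1$. Using (4.2), and then (4.1) at $z_n$, we obtain
$$|2y-2^{-n}P_{-s}(f(z_n))|\le(2K+3)\varepsilon .$$
Define $z'$ by $y=2^{-n-1}P_{-s}(z')$. Then
$$|z'-f(z_n)|\le40K2^n\varepsilon\le2^n\eta. \tag{4.5}$$

It remains to show that $y=x_{n+1}$, so that $z'=z_{n+1}$. By (4.4) and (4.5), the distance from $z'$ to $[0,1]$ is at most $64K2^n\varepsilon=2^{n-1}\eta\le1/4$. With (4.3), this gives
$$y\le\tfrac{29}{32}\,2^{-n-1}<r_{n+1}.$$
So every second component of a chain lies below $r_{n+1}$, and $y\le x_{n+1}$.

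Conversely,
$$x_n\ge\tfrac58\,2^{-n}-3\varepsilon>2^{-n-1}+2\varepsilon\ge r_{n+1}.$$
So some point of $(r_{n+1},r_n]$ has its colour in $X_s$. Every point at most $r_{n+1}$ with colour in $X_{-s}$ is therefore the second component of a chain, and $x_{n+1}\le y$. ∎

## 5. Values and optimal strategies with bounded memory

A two-counter machine is turned into an affine machine as follows. The instructions are its transitions. The initial instructions leave the initial state and test both counters for zero. The successors of a transition are the transitions leaving its target state.

For $i\in\{1,2\}$, register $i$ holds $2^{-c}$ when counter $i$ holds $c$. Its interval is $\{1\}$ for a zero test and $[0,1/2]$ for a positivity test. Adding $j$ to the counter is the map $z\mapsto2^{-j}z$.

Unless stated otherwise, no instruction is halting, and the third register is *idle*: its interval is $[0,1]$ and its map is the identity. The runs on any input are then exactly the encodings of computations.

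### 5.1. The clock values from which $m$ states suffice

*Proof of Theorem 2.2.* Take a nondeterministic two-counter machine that works in rounds. In round $j$, it guesses a bit $\beta_j$ and runs $j$ steps of the enumeration of the intervals that make up the complement of $E$. It blocks if an interval found so far contains
$$D_j=[\,0.\beta_1\dots\beta_j,\ 0.\beta_1\dots\beta_j+2^{-j}\,],$$
where the expansions are binary. Otherwise it starts the next round.

In the associated affine machine $\mathcal A$, a transition that guesses $\beta$ acts on the third register with interval $[\beta/2,(\beta+1)/2]$ and map $z\mapsto2z-\beta$. On input $\nu$, the third register thus permits the guesses $\beta_1,\dots,\beta_j$ exactly when $\nu\in D_j$.

If $\nu\in E$, guessing a binary expansion of $\nu$ gives an infinite run. If $\nu\notin E$, then for all large $j$, any $D_j$ containing $\nu$ lies in an interval already enumerated. So $\mathcal A$ has an infinite run on input $\nu$ if and only if $\nu\in E$.

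The rules of $16\cdot S(\mathcal A)$ have integer coefficients. We take the game $\mathcal G(16\cdot S(\mathcal A),m)$. In $S(\mathcal A)$ we have $0\le a_0\le3$ and $a_1+\dots+a_h\le4$, so the rates lie in $[-64,64]$.

If $\nu\in E$, Lemma 4.1 and Proposition 3.3(2) give $\mathsf{Val}^m(\ell_0,\nu)=0$.

Conversely, suppose $\mathsf{Val}^m(\ell_0,\nu)=0$. By Proposition 3.3(1), there are $(\nu,\varepsilon)$-models for all $\varepsilon>0$. By Lemma 4.2, for every $N$ there is a $4^{-N}$-run of length $N$ on input $\nu$. All register values in these runs lie in $[-1,2]$. A diagonal argument gives a subsequence along which, for each $n$, the instruction $\tau_n$ is eventually constant and $z_n$ converges. The intervals are closed and the maps are continuous, so the limit is an infinite run on input $\nu$. Hence $\nu\in E$. ∎

### 5.2. Prescribing the digits of the value

Here Min chooses the input and pays for it. We must show that a smaller input never saves as much as the resulting violation of the rules costs.

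*Proof of Theorem 2.4.* Let $\theta=\sum_{n\ge1}b_n10^{-n}$, so that $\theta\le1/9$. In the affine machine $\mathcal A$ associated with $\mathcal M$, let each transition act on the third register with interval $[b/10,(b+1)/10]$ and map $z\mapsto10z-b$. Here $b=1$ for marked transitions and $b=0$ for the others. We take $K=10$.

Put $M=160000$. All denominators in $S(\mathcal A)$ divide 80, so $M\cdot S(\mathcal A)$ has integer coefficients. Take the game $\mathcal G(M\cdot S(\mathcal A),m)$ and rename its distinguished location $\ell_0'$. Add a non-urgent location $\ell_0$ of Min, with rate 1 and a single transition, to $\ell_0'$. The game is still $m$-tame.

**Upper bound.** The computation of $\mathcal M$ gives an infinite run on input $\theta$, with $z_{n,3}=\sum_{j\ge n}b_j10^{n-1-j}$. Min waits $\theta$ time units in $\ell_0$. By Lemma 4.1 and Proposition 3.3(2), it then pays at most 0 more. So $\mathsf{Val}^m(\ell_0,0)\le\theta$.

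Truncating these sums at $j=N$ gives a run of length $N$ with rational entries, on an input at most $\theta$. For $m=1$ and large $N$, the same argument gives an FP-strategy of price at most $\theta+M2^{-N}$.

**Lower bound.** Suppose that a strategy with $m$ states has price less than $\theta$, and let $\nu$ be its delay in $\ell_0$. Max can end the play from $\ell_0'$ at no cost, so $\nu<\theta$. By Proposition 3.3(1), $S(\mathcal A)$ has a $(\nu,\varepsilon)$-model with $\varepsilon=(\theta-\nu)/M>0$.

Let $\eta=1280\varepsilon$, so that $\eta<1/100$. Let $N\ge1$ be the largest integer with $10^N\eta\le1/10$. Then $10^{-N}<100\eta$. Lemma 4.2 gives an $\eta$-run of length $N$ on input $\nu$.

Let $c_{n,i}$ be the value of counter $i$ before the $n$th transition of $\mathcal M$. We claim that, for $n\le N$, the instruction $\tau_n$ is that transition, and
$$|z_{n,i}-2^{-c_{n,i}}|\le3^n\eta\qquad(i=1,2).$$
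This holds for $n=1$, since $\tau_1$ tests both counters for zero. Suppose it holds for some $n<N$. The error at step $n+1$ is at most $2\cdot3^n\eta+2^n\eta\le3^{n+1}\eta$. Hence the distance from $2^{-c_{n+1,i}}$ to $J_{\tau_{n+1},i}$ is at most $2\cdot3^{n+1}\eta\le1/5$. A wrong test would make this distance at least $1/2$. So $\tau_{n+1}$ leaves the right state and has the right tests, and determinism proves the claim.

For the third register, we therefore have $z_{n+1,3}\le10z_{n,3}-b_n+2^n\eta$ for $n<N$, and $z_{N,3}\ge b_N/10-2^N\eta$. Unfolding these inequalities gives
$$z_{1,3}\ \ge\ \sum_{n=1}^Nb_n10^{-n}-\eta\sum_{n=1}^{N-1}5^{-n}-10\cdot5^{-N}\eta\ \ge\ \theta-10^{-N}-3\eta .$$
Since $\nu\ge z_{1,3}-\eta$, we conclude that
$$\theta-\nu\le104\,\eta=133120\,\varepsilon<M\varepsilon=\theta-\nu,$$
a contradiction.

**Transcendence.** Let $\mathcal M$ set its first counter to 1 and then multiply it by 4 forever, using the second counter as a buffer. Let it take one marked transition after each multiplication. The $j$th multiplication takes $a4^j+a'$ steps, for constants $a>0$ and $a'$. So the marked positions $n_j$ satisfy $n_{j+1}/n_j\to4$.

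The expansion of $\theta$ is then not eventually periodic, so $\theta$ is irrational. For large $j$, its truncation with denominator $q=10^{n_j}$ is within $q^{-3}$ of $\theta$. By Roth's theorem [Rot55], an irrational algebraic number has only finitely many rational approximations $p/q$ with error at most $q^{-3}$. Hence $\theta$ is transcendental. ∎

### 5.3. Existence of optimal strategies

*Proof of Theorem 2.5(1).* The price of an FP-strategy is computable by Fact 2.1. Indeed, it is the value of a one-clock PTG in which Min has no choice. To build this game, make each location of Min urgent and give it one guarded transition per cell of its partition. Where the strategy waits, insert a non-urgent location with the same rate, whose only transition is guarded by the prescribed endpoint. The value of the original game is also computable, and FP-strategies can be enumerated. So the problem is in $\Sigma^0_1$.

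For hardness, let $\mathcal M$ be deterministic. Let $\mathcal A$ be its affine machine, with the marked transitions declared halting. Consider $\mathcal G(16\cdot S(\mathcal A),1)$.

If $\mathcal M$ takes a marked transition, then $\mathcal A$ has a finite complete run on input 0, with rational entries. Lemma 4.1 and Proposition 3.3(2) give an FP-strategy of price 0, which is optimal.

Conversely, let $\sigma$ be an optimal FP-strategy, and let $\chi$ be the $(0,0)$-model given by Proposition 3.3(1). Suppose the first $N$ transitions of $\mathcal M$ are unmarked. By Lemma 4.2, the points $2^{-1},\dots,2^{-N}$ carry frame colours of alternating signs. So $\sigma$ has at least $N$ intervals.

It follows that $\mathcal M$ takes a marked transition. Moreover, a computable bound on the number of intervals needed would bound the time at which it does so, and would decide the halting problem. ∎

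*Proof of Theorem 2.5(2).* Let $\mathcal A$ be the affine machine of a nondeterministic two-counter machine, with no halting instruction. Let $R$ be the set of frame colours of marked transitions. Obtain $S$ from $S(\mathcal A)$ by adding the lower rule $R\ge0$ at every frame colour. This rule asks for a marked frame at or after the current instant. Consider $\mathcal G(16\cdot S,m)$.

A computation with infinitely many marked transitions gives a sparse $(0,0)$-model of $S$ by Lemma 4.1. Proposition 3.3(2) then gives an optimal strategy with $m$ states.

Conversely, such a strategy gives a $(0,0)$-model $\chi$ of $S$. By Lemma 4.2, applied for every $N$, the colours $\chi(2^{-n})=(\tau_n,s_n)$ describe an infinite computation.

We check that $[0,1/2]$ contains no other frame point. The point 0 is not one, because (Guard) would require it to have a data colour. Suppose that $v\in(2^{-n-1},2^{-n})$ is a frame point.

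- If its sign is $-s_n$, then $v$ violates the upper rule of (Next) at $2^{-n}$.
- If its sign is $s_n$, then $2^{-n-1}>v/2$ violates the upper rule of (Next) at $v$.

The added rule at $2^{-n}$ therefore gives a marked $\tau_j$ with $j\ge n$. This holds for every $n$, so the computation has infinitely many marked transitions. ∎

## 6. SPTGs where Min may wait on every cycle

When Min may wait on every cycle, short delays keep it from meeting the same configuration twice, so the clock can serve as memory. The bound on memory then matters only at clock value 1, where there are finitely many possible behaviours.

*Proof of Theorem 2.6.* An *ending* $\omega$ is the restriction of the choice and update functions of an $m$-state strategy to clock value 1. All delays there are zero, so there are finitely many endings. Put
$$v_\omega(\ell)=\min_{q\in Q}\mathsf{Price}(\ell,1;\omega[q]).$$
This number is rational or $+\infty$, and it can be computed on a finite graph.

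An *$\omega$-strategy* is a strategy, with unrestricted memory, that plays as some $\omega[q]$ from the moment the clock is 1. The state $q$ may depend on the history. Let $W_\omega(\ell,\nu)$ be the infimum of the prices of $\omega$-strategies.

This is the value of the game that stops with cost $v_\omega(\ell')$ whenever a location $\ell'$ is entered with clock value 1. That game is a one-clock PTG: place before each location an urgent location with two transitions, guarded by $[0,1)$ and $\{1\}$. So Fact 2.1 applies to $W_\omega$, and it suffices to prove
$$\mathsf{Val}^m(\ell,\nu)=\min_\omega W_\omega(\ell,\nu). \tag{6.1}$$

Every strategy with $m$ states is an $\omega$-strategy for its own ending, which gives $\ge$. Equality is clear for $\nu=1$. We now fix $\omega$ and $(\ell,\nu)$ with $\nu<1$, and prove $\mathsf{Val}^m(\ell,\nu)\le W_\omega(\ell,\nu)$.

**Grid strategies.** Call a strategy an *$N$-grid strategy* if, in non-urgent locations with clock value below 1, it always waits a positive time and moves at a multiple of $1/N$. By the hypothesis on cycles, the clock reaches 1 or the play ends within a bounded number of moves. Min has finitely many such moves in each configuration.

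We can therefore solve this restricted game by backward induction, with terminal costs $v_\omega$ at clock value 1. We obtain an optimal choice for Min that depends only on the configuration. When the clock reaches 1 in a location $\ell'$, Min sets its memory to a state attaining $v_\omega(\ell')$, and then follows $\omega$. This strategy has $m$ states. Hence $\mathsf{Val}^m(\ell,\nu)$ is at most the price of any $N$-grid $\omega$-strategy.

**Approximation by grid strategies.** Let $\sigma$ be an $\omega$-strategy of finite price from $(\ell,\nu)$, and let $0<\eta<1$. We imitate $\sigma$ with summable errors, in the spirit of the simulation arguments of [BGH+22].

Call a play from $(\ell,\nu)$ *regular* if it conforms with $\sigma$ and, whenever its $j$th move belongs to Max, the delay is a multiple of $\eta2^{-j}$ or brings the clock to 1. Regular plays form a finitely branching tree. It has no infinite branch, since $\sigma$ has finite price. By König's lemma, regular plays have at most $D$ moves, for some $D$. Choose $N$ with $D/N<\eta(1-\nu)$.

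The new strategy maintains a regular *virtual* play with the same transitions as the real play. Let $t_j$ be the real delays and $t_j'$ the virtual ones.

- When Max plays $t_j$, let $t_j'$ be the least multiple of $\eta2^{-j}$ that is at least $t_j/(1-\eta)$. If this exceeds the remaining virtual time, use the remaining virtual time instead.
- When Min is to move, $\sigma$ provides a transition and $t_j'$. Take $t_j=0$ if the location is urgent or the real clock is 1. Otherwise take the least $t_j>(1-\eta)t_j'$ that brings the real clock to a multiple of $1/N$.

Put $e_j=t_j-(1-\eta)t_j'$. For a move of Min, $e_j\le1/N$. For a move of Max that leaves the virtual clock below 1, $e_j\le0$. So, while the virtual clock is below 1, the real clock is at most
$$\nu+(1-\eta)(1-\nu)+D/N<1.$$
The same bound holds just after a move of Min that brings the virtual clock to 1. Once the virtual clock is 1, Min waits at most until the next multiple of $1/N$. All moves are therefore legal.

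The bound also shows that the real clock is 1 only when the virtual clock is 1. From then on, the two plays make identical moves, governed by $\omega$. We have thus defined an $N$-grid $\omega$-strategy.

It remains to compare prices. We always have $e_j\ge-\eta2^{-j}$. We also have $\sum_je_j\le\eta$ along any maximal play. If the virtual clock stays below 1, this follows from $D/N<\eta$. Otherwise it follows from $\sum_jt_j\le1-\nu=\sum_jt_j'$. Hence
$$\sum_j|e_j|\le3\eta\qquad\text{and}\qquad\sum_j|t_j-t_j'|\le4\eta .$$

Both plays end in the same final location. Their prices differ by at most $4\eta\Lambda$, where $\Lambda$ is the largest absolute rate plus the largest absolute slope of a final cost. So
$$\mathsf{Val}^m(\ell,\nu)\le\mathsf{Price}(\ell,\nu;\sigma)+4\eta\Lambda.$$
Letting $\eta$ tend to 0 and taking the infimum over $\sigma$ proves (6.1). ∎

**Remark 6.1.** The conclusion of Theorem 2.6 holds for every SPTG in which Min has no urgent location. First remove the locations from which Min cannot force the play to a final location, since no strategy of finite price allows a visit to them. Every remaining cycle visits a location of Min, as Max could otherwise stay in it forever.

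## 7. Conclusion

SPTGs with negative weights and urgent locations can be solved, but the least amount of memory that Min needs from a given configuration cannot be computed. In a game with one cycle, where one bit of memory is enough, it is undecidable whether that bit is needed. The best price without it may be transcendental. When Min may wait on every cycle, bounded-memory values are again piecewise affine and computable.

Two questions remain open. Our reductions leave no fixed gap between positive and negative instances, so they do not settle whether $\mathsf{Val}^m$ can be approximated in all SPTGs. Also, Theorem 2.6 computes an infimum. We do not know whether one can decide, under its hypothesis, that this infimum is attained.

## References

- [ABM04] R. Alur, M. Bernadsky, P. Madhusudan. Optimal reachability for weighted timed games. *ICALP*, 2004.
- [AH94] R. Alur, T. A. Henzinger. A really temporal logic. *Journal of the ACM* 41(1), 1994.
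- [BBM06] P. Bouyer, T. Brihaye, N. Markey. Improved undecidability results on weighted timed automata. *Information Processing Letters* 98(5), 2006.
- [BBR05] T. Brihaye, V. Bruyère, J.-F. Raskin. On optimal timed strategies. *FORMATS*, 2005.
- [BCFL04] P. Bouyer, F. Cassez, E. Fleury, K. G. Larsen. Optimal strategies in priced timed game automata. *FSTTCS*, 2004.
- [BDG+11] T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, J. Worrell. On reachability for hybrid automata over bounded time. *ICALP*, 2011.
- [BGH+22] T. Brihaye, G. Geeraerts, A. Haddad, E. Lefaucheux, B. Monmege. One-clock priced timed games with negative weights. *Logical Methods in Computer Science* 18(3), 2022. arXiv:2009.03074.
- [BGHM17] T. Brihaye, G. Geeraerts, A. Haddad, B. Monmege. Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. *Acta Informatica* 54(1), 2017.
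- [BLMR06] P. Bouyer, K. G. Larsen, N. Markey, J. I. Rasmussen. Almost optimal strategies in one clock priced timed games. *FSTTCS*, 2006.
- [FIS20] J. Fearnley, R. Ibsen-Jensen, R. Savani. One-clock priced timed games are PSPACE-hard. *LICS*, 2020. arXiv:2001.04458.
- [GOVW25] Q. Guilmant, J. Ouaknine, I. Vialard, A. Wuttke. (Un)decidability of two-clock weighted timed games. arXiv:2507.10550.
- [HIM13] T. D. Hansen, R. Ibsen-Jensen, P. B. Miltersen. A faster algorithm for solving one-clock priced timed games. *CONCUR*, 2013. arXiv:1201.3498.
- [KCG94] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.
- [Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- [MPR21] B. Monmege, J. Parreaux, P.-A. Reynier. Playing stochastically in weighted timed games to emulate memory. *ICALP*, 2021. Extended version: arXiv:2105.00984.
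- [MPR22] B. Monmege, J. Parreaux, P.-A. Reynier. Decidability of one-clock weighted timed games with arbitrary weights. *CONCUR*, 2022. Theorem numbers refer to the extended version, arXiv:2207.01608.
- [Rot55] K. F. Roth. Rational approximations to algebraic numbers. *Mathematika* 2, 1955.
- [VO26] I. Vialard, J. Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487.
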